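# Fair electricity distribution with few interruptions: a nearly tight square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed supply of electricity is shared over time among households with fixed demands. At each moment a household is either served in full or disconnected. The *egalitarian connection time* is the largest fraction of the time that can be given to every household. It is attained by $k$-times bin packing, which may switch a household on as many as $k$ times. In the worst case, $k=\Omega(1/\epsilon)$ is needed to come within $\epsilon$ of the optimum.

We determine, up to logarithmic factors, how much switching is necessary. Every instance has a schedule that comes within an additive $\epsilon$ of the egalitarian connection time and connects each household in only $O(\epsilon^{-1/2}\log^{10}(1/\epsilon))$ intervals. This bound is independent of the number of households and of their demands. The supply is never exceeded, and the schedule can be found in randomized time polynomial in the input size and $1/\epsilon$. Conversely, in some instances every such schedule connects some household in $\Omega(\epsilon^{-1/2}/\log(1/\epsilon))$ intervals.

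## 1 Introduction

When a grid cannot serve all its customers at once, they have to take turns. A household then cares about how long it has electricity, and also about how often its electricity is cut off. We study the trade-off between the two.

Formally, there is a supply $S$ and there are $n$ households with demands $d_1,\dots,d_n$. The total demand of the connected households may never exceed $S$. Supply and demands are constant in time, and there are no other network constraints. The *value* of a schedule is the smallest fraction of the time for which a household is connected. The largest possible value is the egalitarian connection time $r_{\max}$.

Baghel, Ravsky and Segal-Halevi [6] approach this problem through *$k$-times bin packing* ($k$BP). Each household is placed in $k$ different bins of capacity $S$, and the bins are connected in turn for equal amounts of time. A packing with $q$ bins has value $k/q$, and it connects each household in at most $k$ intervals. They prove that some finite $k$ attains $r_{\max}$. Their experiments use $k=100$ in every hour.

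A small loss requires a large $k$. As an example, take $2k+2$ households of demand $1$ and let $S=2k+1$. Then $r_{\max}=1-\frac{1}{2k+2}$. A $k$-times packing needs at least $k+1$ bins, so it loses at least $\frac1{2k+2}$. Yet this instance has an optimal schedule that disconnects each household only once. So the size of $k$ does not tell us how many interruptions fairness requires.

### 1.1 The number of connection intervals

We say that a schedule *uses $s$ intervals per household* if the connection time of every household is a union of at most $s$ intervals. We ask for the smallest $s$ that guarantees value $r_{\max}-\epsilon$ in all instances.

*1. Upper bound* **(Section 4.1).** Our main result is that $O(\epsilon^{-1/2}\log^{10}(1/\epsilon))$ intervals per household always suffice.

*2. Lower bound* **(Section 4.2).** There are instances with $r_{\max}>1/2$ in which $\Omega(\epsilon^{-1/2}/\log(1/\epsilon))$ intervals are necessary.

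*3. Algorithm* **(Section 5).** The upper bound can be attained in randomized time polynomial in the input size and $1/\epsilon$.

Equivalently, the worst-case loss caused by a limit of $s\ge2$ intervals per household lies between
$$\Omega\!\left(\frac{1}{s^2\log^2 s}\right)\qquad\text{and}\qquad O\!\left(\frac{\log^{20}s}{s^2}\right).$$
In comparison, an optimal $s$-times packing may lose $\Omega(1/s)$. We know of no earlier bound of $o(1/\epsilon)$ intervals that is independent of $n$.

Our loss is additive. A relative guarantee of $(1-\epsilon)r_{\max}$ follows by replacing $\epsilon$ with $\epsilon r_{\max}$. This costs only a constant factor when the supply is at least a fixed fraction of the total demand. The results are asymptotic, and we have not optimized constants or logarithms.

### 1.2 Going beyond grouping

A household can always take the place of one with a larger demand. So a feasible set of households serves as a *template* for many others. Our main step shows that about $N$ templates suffice for a loss of order $1/N^2$.

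The grouping technique of bin packing [10,15] splits the households into about $N$ groups and moves each group into the places of the previous one. The difference between the demands is wasted, which gives a loss of order $1/N$. We have to recover almost all of this waste.

To do so, we attach a number $g\in[1/N,1]$, the *grain*, to a class of households with comparable demands. We measure demand in units of one household and ignore logarithmic factors. The grain has two properties.

- The demands in the class are varied enough that we can reshuffle its connected households while wasting only about $g$ units.
- Unless $g=1/N$, the demands are concentrated so tightly around $1/g$ values that reshuffling during a fraction $1/(gN)$ of the time repairs the errors caused by using few templates. If $g=1/N$, we can afford to reshuffle all the time.

The average waste is about $g\cdot\frac1{gN}=\frac1N$ units, whatever the grain is. It is shared by at least $N$ households, so each of them loses about $1/N^2$.

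Section **6** lists open questions. Two technical proofs appear in the Appendix.

## 2 Related Literature

*Electricity division.* Oluwasuji, Malik, Zhang and Ramchurn [21] studied fair load shedding at the household level, using heuristics and integer programs. Baghel, Levit and Segal-Halevi [5] posed the goal of egalitarian division with few cuts of the time axis. They showed that $n-1$ cuts in total may be needed when households value times differently. Here all times are equally valuable, and we count the intervals of each household separately. The proof in [6] that a finite $k$ suffices also gives an optimal schedule with at most $n$ intervals per household. Later work treats fairness in watts [7] and First-Fit Decreasing for $k$BP [4].

*Preemptive scheduling.* The number $1/r_{\max}$ is the optimal preemptive makespan of unit-length jobs that need $d_i$ out of $S$ units of a resource. Linear programming methods for such jobs appear in [8,14]. For equal demands, McNaughton's wrap-around rule [20] is optimal with two intervals per job. Alamdari et al. [1] minimize the peak load of interruptible demands, and their results include constant-factor algorithms with few interruptions.

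*Sparse solutions.* Random sampling [2,16] gives value $r_{\max}-\epsilon$ with $O(\epsilon^{-2}\log n)$ feasible sets. For exact integral bin packing, the number of distinct configurations can be exponential in the number of item sizes [13].

*Discrepancy.* Eisenbrand, Pálvölgyi and Rothvoss [9] related the rounding of bin packings to the discrepancy of prefix sums. Rothvoss [22] and Hoberg and Rothvoss [11] combined this view with the partial coloring theorem of Lovett and Meka [17]. We use both ideas. Our Lemma 1 combines the usual exchange argument with the wrap-around rule, also known as systematic sampling [18]. Our Lemma 2 is a version of the standard halving method [19]. The new ingredients are the decomposition and the repair procedure in Lemmas 3–6.

## 3 Definitions and Notation

### 3.1 Electricity division problem

We order the households so that $S\ge d_1\ge\dots\ge d_n>0$, and identify sets of households with their $0/1$ vectors. A *configuration* is a set $C$ with $d\cdot C\le S$. A *schedule* partitions $[0,1)$ into finitely many half-open intervals and assigns a configuration to each. We write $\mathbf 1$ for the all-ones vector and $d(I)=\sum_{i\in I}d_i$.

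### 3.2 Lotteries and dominance

A *lottery* is a random configuration $X$. All probability spaces are finite. Reading probabilities as lengths of time gives $r_{\max}=\max_X\min_i\mathbb E X_i$. We write $X_I=X\cap I$, and $\mathbb E[Z;A]$ for the expectation of $Z$ times the indicator of the event $A$.

Subsets of configurations are configurations. So we may *thin* a lottery: we lower any $\mathbb EX_i$ by deleting $i$ at random.

Let $y_{\le j}=\sum_{i\le j}y_i$. We say that $y$ *dominates* $z$, written $y\succeq z$, if $y_{\le j}\ge z_{\le j}$ for all $j$. Summation by parts gives
$$y\succeq z\ \Longrightarrow\ d\cdot y\ge d\cdot z. \tag{1}$$
We use the same notation for vectors indexed by a subset of the households. Dominance relations can be added, and they remain true when the vectors are padded with zeros.

## 4 On the optimal number of intervals

### 4.1 Upper bound

We begin with two general lemmas. The first shows that it suffices to find a short lottery whose mean dominates the target.

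**Lemma 1.** *If a lottery $X$ with $q$ outcomes satisfies $\mathbb EX\succeq\rho\mathbf 1$, then some schedule of value at least $\rho$ uses $2q$ intervals per household.*

For example, let $d=(4,3,2)$ and $S=7$. The single configuration $(1,1,0)$ dominates $\frac23\mathbf 1$, and it serves as a template for all three pairs.

*Proof.* Let the outcomes be $X^1,\dots,X^q$, with probabilities $p_t>0$. Consider the tuples of vectors $y^t\in[0,1]^n$ such that $X^t\succeq y^t$ for all $t$ and $\mu:=\sum_tp_ty^t\succeq\rho\mathbf 1$. They form a nonempty polytope. Choose a tuple minimizing $\sum_j\mu_{\le j}$.

Suppose that $\mu_j<\rho$ for some $j$, and take the first such $j$. Then $\mu_i>\rho$ for some $i<j$, and $\mu_{\le l}>\rho l$ for all $i\le l<j$. Since $\mu_i>\mu_j$, some $t$ has $y^t_i>y^t_j$. Moving a small amount from $y^t_i$ to $y^t_j$ preserves all constraints and lowers the objective, a contradiction. So $\mu_j\ge\rho$ for all $j$.

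Give the vector $y=y^t$ a time interval of length $p_t$, parametrized linearly by $x\in[0,1)$. At time $x$, connect household $i$ if $\lfloor y_{\le i}+x\rfloor>\lfloor y_{\le i-1}+x\rfloor$. This happens for a fraction $y_i$ of the values of $x$, and these values form at most two intervals. The number of connected households among the first $j$ is
$$\lfloor y_{\le j}+x\rfloor\le\lceil y_{\le j}\rceil\le X^t_{\le j}.$$
By (1), the connected set is a configuration. ∎

The second lemma shortens a lottery. It is proved in Appendix A.

**Lemma 2.** *Consider a finite probability space with $a$ real random variables and at most $b$ events $E_j$, where $b\ge1$ and $\Pr[E_j]\le\alpha_j$ for some $\alpha_j>0$. Let $0<\eta\le1$, and suppose that*
$$q\ge32(a+2)\qquad\text{and}\qquad q\ge\frac{2^{14}\ln(2b)}{\eta^2\alpha_j}\ \text{ for all }j.$$
*Then there is a distribution on at most $q$ points of the space under which the $a$ expectations are unchanged and each $\Pr[E_j]$ changes by at most $\eta\alpha_j$.*

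From now on, $N$ is a power of two that exceeds a sufficiently large absolute constant, and
$$L:=100\log_2N.$$
The *head* $H$ consists of the first $\min\{n,N^2\}$ households. The other households form the *tail*.

#### Partitioning the households into classes

The demands may span arbitrarily many scales. The next lemma shows that only $O(L)$ scales need careful treatment.

**Lemma 3.** *There are a lottery $X$ with $\mathbb EX=r\mathbf 1$, where $r\ge r_{\max}-N^{-2}$, and a partition of $H$ into $O(L)$ bands with the following property. If $i$ is the first household of a band and $T$ is the set of households in that band with demand at most $d_i/2$, then*
$$\sum_{j\in T}\Pr[X_j\ne X_i]\le2.$$

We call $i$ the *leader* of the band, and the members of $T$ its *followers*.

*Proof.* Consider the zero-sum game in which the maximizer picks a configuration $C$, the minimizer picks a household $j$, and the payoff is $C_j+N^{-4}|C\cap H|$. Let $X$ and $\pi$ be optimal mixed strategies, and put $r=\min_j\mathbb EX_j$. The value of the game is at least $r_{\max}$ and at most $r+N^{-2}$.

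Define $\lambda_j=\pi_j+N^{-4}$ on the head and $\lambda_j=\pi_j$ on the tail. Every outcome of $X$ maximizes $\lambda\cdot C$ over all configurations. For $t=0,1,\dots$, let band $t$ contain the households $j\in H$ with
$$(3/2)^t\le N^4\lambda_j<(3/2)^{t+1}.$$
Since $\lambda_j\le2$, there are $O(L)$ nonempty bands.

No outcome contains a leader $i$ while missing two of its followers. Indeed, replacing $i$ by these two would keep the set feasible and would increase $\lambda\cdot C$ by at least $N^{-4}/2$. Therefore
$$\sum_{j\in T}\Pr[X_i=1,\ X_j=0]\le1. \tag{2}$$

Thin every household that is not a follower to probability exactly $r$. Each follower $j$ of $i$ now has $\Pr[X_i=X_j=1]\le r$. So we can thin $j$ to probability $r$ by deleting it only from outcomes that miss $i$. Both steps preserve (2). Finally, $\mathbb EX_i=\mathbb EX_j$ gives $\Pr[X_j\ne X_i]=2\Pr[X_i=1,X_j=0]$. ∎

Fix this lottery $X$. A *reference bit* is a $0/1$-valued function $B$ of $X$. Given $B$, put $Z_i=|X_i-B|$.

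**Definition 1.** A household $i$ is *quiet* with respect to $B$ if $\mathbb EZ_i\le2/N$. A set $I$ is *regular* with respect to $B$ if the random variable $u=\frac1{|I|}\sum_{i\in I}Z_i$ and its mean $\delta=\mathbb Eu$ satisfy:

- $u\le2/3$ always, and $\delta>1/N$;
- $\mathbb EZ_i\le L\delta$ for every $i\in I$;
- $\mathbb E[Z_i;\,u<\delta/L^4]\le2\delta/L$ for every $i\in I$.

The last condition says that outcomes in which almost all of $I$ agrees with $B$ contribute little to the disagreement of any one household. These are the outcomes in which there is too little room to reshuffle. The next lemma is proved in Appendix B.

**Lemma 4.** *For every set $U$ of at least $N$ households, there are a reference bit $B$ and a set $I\subseteq U$ with $|I|\ge|U|/4$ such that, with respect to $B$, either $I$ is regular or all its members are quiet.*

We now partition each band. By Lemma 3, all but at most $N$ followers are quiet with respect to the bit $X_i$ of their leader. Declare the other followers *exceptional*. Apply Lemma 4 repeatedly to the rest of the band, removing the set $I$ each time, until fewer than $20NL^8$ households remain. This takes $O(L)$ steps. Declare the remaining households exceptional too.

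Altogether we use $O(L^2)$ reference bits, and the head is partitioned into:

- $O(NL^9)$ exceptional households;
- a set $Q$ of households, each quiet with respect to its own reference bit;
- $O(L^2)$ *regular classes*. Each has at least $5NL^8$ households, and its demands lie in an interval of the form $(x,2x]$.

#### Reshuffling a regular class

Fix a regular class $I$, with its $B$, $u$ and $\delta$. Let $m=|I|$, and choose the unit of demand so that $d_i\in(1,2]$ on $I$. In Lemmas 5 and 6, all vectors are indexed by $I$. Put
$$h_0:=\frac{\delta}{4L^4}.$$
Then $h_0m\ge L^2$. Since $m\le N^2$, we also have $h_0\ge N^{-2}$.

For $0\le\ell\le\log_2N$, split $(1,2]$ into $2^\ell$ equal half-open intervals. The households whose demands lie in one such interval form a *cell of level $\ell$*. Within each cell, pair the first household with the last, the second with the second last, and so on. Let $\beta^\ell$ be $+1$ on the earlier member of each pair, $-1$ on the later member, and $0$ on unpaired households. Then $d\cdot\beta^\ell$ is the sum of the demand differences of the pairs of level $\ell$. Each difference lies in $[0,2^{-\ell}]$.

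Let $\ell^*$ be the first level satisfying
$$h_0\,(d\cdot\beta^{\ell})\le L^4\,2^{-\ell}, \tag{3}$$
and let $\ell^*=\log_2N$ if there is no such level. The *grain* of $I$ is $g:=2^{-\ell^*}$.

**Lemma 5.** *Let $0<f<1$ and $h=\min\{f,1-f\}\ge h_0$. Let $\|y-f\mathbf 1\|_\infty\le h/8$. Then there is a random set $Y\subseteq I$ such that $\mathbb EY=y$, and $d\cdot Y\le d\cdot y+2g$ in every outcome.*

*Proof.* Put $R=d\cdot y+2g$. The convex hull of the sets of demand at most $R$ is down-closed in the nonnegative orthant. By separation, it suffices to find, for each $\lambda\ge0$, a random set $Y$ of demand at most $R$ with $\mathbb E[\lambda\cdot Y]\ge\lambda\cdot y$.

Let $a\ge0$ be a median of the ratios $\lambda_i/d_i$, taken with weights $d_i$, and let $\theta=\lambda-ad$. The households with $\theta_i>0$ have at most half of the total demand, and so do those with $\theta_i<0$. Hence there is $\sigma\in[-1,1]^I$ with $d\cdot\sigma=0$ and $\theta\cdot\sigma=\|\theta\|_1$. Put $z=y+\frac h4\sigma$. We will construct a random set $Y$ with
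$$d\cdot y\le d\cdot Y\le R\ \text{ always},\qquad\|\mathbb EY-z\|_\infty\le h/4. \tag{4}$$
This is enough, because then
$$\mathbb E[\lambda\cdot Y]\ge a\,d\cdot y+\theta\cdot z-\tfrac h4\|\theta\|_1=\lambda\cdot y.$$

*A random experiment.* Independently, declare each household $i$ to be *on* with probability $z_i-h/16$, *spare* with probability $h/8$, and *off* otherwise. Also give it an independent uniform label in $\{0,\dots,L-1\}$. A pair of level $\ell<\ell^*$ is *usable* if both members have label $\ell$, the earlier member is off, and the later member is on. Usable pairs are disjoint and contain no spare household.

We have $|z_i-f|\le3h/8$. So the probability of being on lies in $[f/2,3f/2]$, and the probability of being off lies in $[(1-f)/2,3(1-f)/2]$. Since $h/2\le f(1-f)\le h$, each pair is usable with probability between $h/(8L^2)$ and $3h/L^2$.

The experiment *succeeds* if:

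1. the on households have total demand at most $R$, and the on and spare households together have total demand greater than $R$;
2. for each $\ell<\ell^*$, the differences of the usable pairs of level $\ell$ sum to at least $2^{1-\ell}$.

The two totals in condition 1 have means $R-2g\mp h\,d(I)/16$ and variances at most $8hm$. Each mean is on the required side of $R$ by at least $hm/32$. By Bernstein's inequality, condition 1 fails with probability $e^{-\Omega(hm)}\le e^{-\Omega(L^2)}$.

Each sum in condition 2 has independent terms in $[0,2^{-\ell}]$. Since (3) fails at level $\ell$, its mean is at least $L^22^{-\ell}/8$. By Chernoff's bound and a union bound, condition 2 also fails with probability $e^{-\Omega(L^2)}$. For large $N$, the total failure probability is at most $N^{-2}/100\le h/100$.

*Constructing $Y$.* Condition on success and start with the on households. Add spare households one by one, stopping just before the demand would exceed $R$. The unused capacity is now less than $2$.

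Next, for $\ell=0,\dots,\ell^*-1$, go through the usable pairs of level $\ell$. In each pair, replace the on member by the off member, again stopping just before the demand would exceed $R$. By induction, the unused capacity is less than $2^{1-\ell}$ when level $\ell$ begins. By condition 2, some replacement does not fit, so the unused capacity is less than $2^{-\ell}$ when the level ends. The final set $Y$ therefore has unused capacity less than $2g$. This is the first part of (4).

A household belongs to a usable pair with probability at most $3h/L$. If it does not, then it belongs to $Y$ whenever it is on, and only when it is on or spare. Conditioning on success changes any probability by at most $h/100$. Hence
$$|\mathbb EY_i-z_i|\le\frac h{16}+\frac{3h}L+\frac h{100}\le\frac h4.\qquad∎$$

#### Repairing errors

The next lemma is the core of the proof. Any small error that passes about $N$ linear tests can be compensated at a cost of $N^{-2}$ per household.

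**Lemma 6.** *For every regular class $I$ there are $O(NL)$ linear functionals on $\mathbb R^I$, called tests, with the following property. Call a vector $e$ repairable if all tests vanish on it and $\|e\|_\infty\le\delta/L$. For every repairable $e$ there is a random set $X'\subseteq I$, defined jointly with $X$, such that:*

*(a) $d\cdot X'\le d\cdot X_I$ in every outcome;*

*(b) $\mathbb EX'\succeq(r-N^{-2})\mathbf 1+e$;*

*(c) $\Pr[X'_i\ne B]\le2L\delta$ for every $i\in I$.*

*Proof.* Put $\varphi=1/(gN)\in(0,1]$.

*Choosing the tests.* We choose the tests so that every repairable $e$ has a vector $v$ with
$$\|v\|_\infty\le\delta/L,\qquad\varphi v\succeq e,\qquad d\cdot v\le4L^7g. \tag{5}$$

*Case 1: $g=1/N$.* The only test is $e\mapsto d\cdot e$. Since $\varphi=1$, we can take $v=e$.

*Case 2: $g>1/N$.* Then (3) holds at level $\ell^*$. Take $v=(\delta/L)\beta^{\ell^*}$. The first inequality in (5) is clear, and the third follows from (3).

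Consider a cell of level $\ell^*$ with $p$ households. Let $J$ consist of $0$, $p$, and all integers in $[0,p]$ of the form $\lceil(1+\varphi)^t\rceil$ or $p-\lceil(1+\varphi)^t\rceil$, for $t=0,1,\dots$. For each $j\in J$, take as a test the sum of the first $j$ coordinates of the cell. There are $1/g$ cells and $O(L/\varphi)$ tests per cell, which makes $O(NL)$ tests.

Every integer $j\in[0,p]$ is within distance $\varphi\min\{j,p-j\}$ of a member of $J$. So the first $j$ coordinates of a repairable $e$ in the cell sum to at most $(\delta/L)\,\varphi\min\{j,p-j\}$. This is exactly the corresponding sum for $\varphi v$. The cells are consecutive in $I$, and both vectors sum to zero on each cell. Thus $\varphi v\succeq e$.

*Choosing the outcomes to reshuffle.* Define the random variables
$$f=\frac{d\cdot X_I}{d(I)},\qquad h=\min\{f,1-f\}.$$
The number $|f-B|=\sum_{i\in I}d_iZ_i/d(I)$ lies in $[u/2,2u]$. Also $1-|f-B|\ge(1-u)/2\ge u/4$, since $u\le2/3$. Therefore $u/4\le h\le2u$.

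Let $A$ be the event $u\ge\delta/L^4$. On $A$ we have $h\ge h_0$. Put
$$\bar h=\mathbb E[h;A],\qquad c=\mathbb E[f\mathbf 1-X_I;\,A^c].$$
Then $\delta/5\le\bar h\le2\delta$ and $d\cdot c=0$. Regularity gives
$$|c_i|\le\mathbb E[Z_i+2u;\,A^c]\le3\delta/L.$$
All households have the same connection probability $r$, so $\mathbb E[f\mathbf 1-X_I]=0$. Hence
$$\mathbb E[f\mathbf 1-X_I;\,A]=-c. \tag{6}$$

*Reshuffling.* Let $\tau=g/(NL)$. Then $\tau\le\delta/L$ and $\tau\,d(I)\ge5L^7g$. On the event $A$, define
$$y=f\mathbf 1+\frac h{\bar h}\,(v+c-\tau\mathbf 1).$$
We have $\|y-f\mathbf 1\|_\infty\le25h/L\le h/8$. Since $h/\bar h\ge1/(8L^4)$, (5) gives
$$d\cdot y\le d\cdot X_I-\frac h{\bar h}L^7g\le d\cdot X_I-2g.$$
So for each outcome in $A$, Lemma 5 supplies a random set $Y$ with mean $y$ and demand at most $d\cdot X_I$. In each such outcome, let $X'=Y$ with probability $\varphi$. In all other cases let $X'=X_I$. Then (a) holds.

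By (6),
$$\mathbb EX'=r\mathbf 1+\varphi\,\mathbb E[y-X_I;A]=r\mathbf 1+\varphi v-\varphi\tau\mathbf 1.$$
Since $\varphi v\succeq e$ and $\varphi\tau=1/(N^2L)$, (b) follows.

Finally, $|y_i-B|\le2u+h/8\le3u$ on $A$. So
$$\Pr[X'_i\ne B]\le\mathbb EZ_i+\mathbb E[\,|y_i-B|;A]\le(L+3)\delta,$$
which gives (c). ∎

#### Combining the lemmas

**Theorem 1.** *For every instance and every $\epsilon\in(0,1/2)$, there is a lottery with $O(\epsilon^{-1/2}\log^{10}(1/\epsilon))$ outcomes whose mean dominates $(r_{\max}-\epsilon)\mathbf 1$. Consequently, some schedule of value at least $r_{\max}-\epsilon$ uses $O(\epsilon^{-1/2}\log^{10}(1/\epsilon))$ intervals per household. The implied constants are absolute.*

*Proof.* Choose $N=\Theta(\epsilon^{-1/2})$ with $7/N^2\le\epsilon$. Take the lottery $X$ and the partition constructed above. Call a vector in $\mathbb R^n$ *repairable* if it is repairable on every regular class and zero elsewhere.

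We work in rounds. Each round receives a repairable vector $e$. It returns a lottery with $O(NL^9)$ outcomes and a vector $\Delta$, such that $2\Delta$ is repairable and the mean of the lottery dominates
$$(r-3N^{-2})\mathbf 1+e+\Delta. \tag{7}$$

*Step 1: repair.* Apply Lemma 6 to every regular class, and leave all other households as they are in $X$. Given $X$, the new sets of the different classes may be coupled in any way. By (a), the result $X'$ is a lottery.

*Step 2: shorten.* Apply Lemma 2 to the joint distribution of $(X,X')$, with $\eta=1/(8L^2)$. Preserve the expectations of the following $O(NL^9)$ variables:

- every reference bit, and $X'_i$ for every exceptional $i$;
- every test of every regular class $I$, evaluated at $X'_I$;
- $|X'\cap Q\cap\{1,\dots,j\}|$, for $j=|H|$ and for all $j\le|H|$ of the form $\lceil(1+1/N)^t\rceil$, $t=0,1,\dots$;
- the total demand of $X'$ in the tail.

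For each $i$ in $Q$ or in a regular class, with reference bit $B$, use the two events $\{X'_i=1,B=0\}$ and $\{X'_i=0,B=1\}$. Take $\alpha=2/N$ for $i\in Q$. In a regular class take $\alpha=2L\delta$, which is valid by (c). There are at most $2N^2$ events, so Lemma 2 applies with $q=O(NL^9)$.

The variable $X'_i$ equals $B$, plus the indicator of the first event, minus the indicator of the second. So $\mathbb EX'_i$ changes by at most $2\eta\alpha$.

Let $\Delta$ be the change in the mean on the regular classes, padded with zeros. All tests vanish on $\Delta$, and $|\Delta_i|\le\delta/(2L)$ in a class with parameter $\delta$. Thus $2\Delta$ is repairable.

On $Q$, each coordinate of the mean changes by at most $1/N$. Every $j\le|H|$ is within distance $j/N$ of an index whose prefix count is preserved. So for every $j\le n$, the households of $Q$ change the $j$th prefix sum by at most $j/N^2$.

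*Step 3: the tail.* Skip this step if the tail is empty. In each outcome, let $w$ be the fraction of the tail's total demand that is connected. By Step 2, $\mathbb Ew=r$. Replace the tail part of the outcome by the set that contains exactly $\lfloor wj\rfloor$ of the first $j$ tail households, for every $j$. By (1), the demand does not increase. The expected number of connected households among these $j$ is at least $rj-1$. This shortfall of at most $1$ affects only prefixes of $\{1,\dots,n\}$ longer than $N^2$.

Each of the three steps contributes one term $-N^{-2}\mathbf 1$ in the dominance order. This proves (7).

*Mixing the rounds.* Run $M=2\log_2N$ rounds, with inputs $e^1=0$ and $e^{t+1}=-2\Delta^t$. Use the lottery of round $t$ with probability $2^{-t}$, and the empty configuration with the remaining probability $2^{-M}=N^{-2}$. The errors telescope:
$$\sum_{t=1}^M2^{-t}(e^t+\Delta^t)=2^{-M}\Delta^M.$$
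Since $\|\Delta^M\|_\infty\le1$, the mean of the mixture dominates $(r-5N^{-2})\mathbf 1$, and hence also $(r_{\max}-6N^{-2})\mathbf 1$. The mixture has $O(NL^{10})$ outcomes. Lemma 1 turns it into the required schedule. ∎

### 4.2 Lower bound

We now show that the exponent $1/2$ cannot be improved. In our instance a few households act as binary digits. They must display many different numbers for the supply to be used fully.

**Theorem 2.** *For every $\epsilon\in(0,1/500)$ there is an instance with $r_{\max}>1/2$ in which every schedule of value at least $r_{\max}-\epsilon$ connects some household in $\Omega(\epsilon^{-1/2}/\log(1/\epsilon))$ intervals.*

*Proof.* Let $W=2^b-1$, where $b\ge2$ is the largest integer for which $\epsilon<1/(48W^2)$.

*The instance.* There are $b+1$ *digit* households. Of these, $b$ have the binary demands $1,2,\dots,2^{b-1}$, and one has demand $W$. For $v\in\{1,\dots,W\}$, let $C_v$ contain the binary digits that represent $v$, together with the digit of demand $W$ if $v\ge2^{b-1}$. The numbers $d(C_v)$ are distinct and lie in $[1,2W]$. Each digit belongs to exactly $(W+1)/2$ of the sets $C_v$.

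For each $v$ there is a *selector* of demand $5W-d(C_v)\ge3W$. The supply $S$ is the total demand of the selectors, plus $W$. Finally, there is one *large* household of demand $S-5W$.

For example, for $b=2$ the digits are $1,2,3$, the selectors are $14,10,9$, the large demand is $21$, and $S=36$.

*The optimum.* Let $r=W/(2W-1)$. Consider the following schedule.

- For each $v$, connect the large household, selector $v$ and $C_v$ for time $r/W$.
- Connect all selectors and the $b$ binary digits for time $(1-r)/2$.
- Connect all selectors and the digit of demand $W$ for time $(1-r)/2$.

The large household gets time $r$. A selector gets $r/W+1-r=r$. A digit gets $\frac rW\cdot\frac{W+1}2+\frac{1-r}2=r$. The whole supply is used at all times. So $r_{\max}=r=S/V$, where $V$ is the total demand. Note that $V\le2S\le11W^2$.

*Schedules with few intervals.* Take a schedule of value at least $r-\epsilon$ that uses $s$ intervals per household. Its average unused supply is at most $S-(r-\epsilon)V=\epsilon V$. The set of connected digits takes at most $2s(b+1)+1$ values. Suppose that this number is at most $W/2$. Then for at least $W/2$ selectors $v$, the connected digits never have total demand $d(C_v)$. Call these selectors *unmatched*.

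Every selector is connected together with the large household for time at least
$$2(r-\epsilon)-1\ge\frac1{2W}-2\epsilon>0.$$
These times are disjoint for different selectors, because two selectors do not fit beside the large household. When the selector is unmatched, the load is an integer different from $S$, so at least one unit of supply is unused. Therefore
$$\frac W2\left(\frac1{2W}-2\epsilon\right)\le\epsilon V.$$
This gives $1/4\le\epsilon(V+W)\le12\epsilon W^2$, contrary to the choice of $W$.

Hence $2s(b+1)+1>W/2$. Since $W=\Theta(\epsilon^{-1/2})$, the theorem follows. ∎

The instance has $n=W+b+2$ households, and the argument applies in particular to optimal schedules. So attaining $r_{\max}$ exactly can require $\Omega(n/\log n)$ intervals for some household. This nearly matches the upper bound of $n$ from [6].

## 5 A Polynomial-time Algorithm

As in [17], we allow real arithmetic and Gaussian sampling.

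**Theorem 3.** *A schedule as in Theorem 1 can be computed by a randomized algorithm in expected time polynomial in the input size and $1/\epsilon$.*

*Proof.* Let $\zeta=N^{-10}$. Three steps of Section 4.1 have to be replaced by approximate versions.

*Lemma 3.* The maximizer's best response is a knapsack problem, which has an FPTAS [12]. Multiplicative weights [3] therefore finds a strategy $\pi$ and a lottery $X$ with polynomially many outcomes such that
$$\max_C\lambda\cdot C\le\min_j\mathbb EX_j+N^{-4}\,\mathbb E|X\cap H|+\zeta.$$
This gives $\min_j\mathbb EX_j\ge r_{\max}-N^{-2}-\zeta$ and $\mathbb E[\lambda\cdot X]\ge\max_C\lambda\cdot C-\zeta$. An outcome that contains a leader and misses two of its followers is suboptimal by at least $N^{-4}/2$. Such outcomes thus have total probability at most $2\zeta N^4$. Replace them by the empty configuration and continue as before.

*Lemma 5.* Given a probability vector $\lambda$, we can sample the set $Y$ of (4) by repeating the experiment until it succeeds. The variable $\lambda\cdot Y$ lies in $[0,1]$ and has mean at least $\lambda\cdot y$. So it is at least $\lambda\cdot y-\zeta$ with probability at least $\zeta$, and repeated sampling finds such a set. Using this as an oracle, multiplicative weights finds a distribution on polynomially many sets of demand at most $R$ whose mean is at least $y-2\zeta\mathbf 1$. Thin it to exactly this mean.

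In Lemma 6, the bounds $1/(N^2L)$ and $(L+3)\delta$ grow by at most $2\zeta$, so (a)–(c) still hold. Given $X$, draw the sets of all classes from one common uniform variable. The joint distribution then has polynomially many outcomes.

*Lemma 2.* Use the algorithmic version described at the end of Appendix A. It leaves additional outcomes of total probability at most $\zeta$. Compute $\Delta$ with these outcomes included, and replace them by the empty configuration in the final mixture.

The proof of Lemma 4 is a greedy procedure, and the vectors in Lemma 1 are found by linear programming. All other steps are explicit. The additional loss is $O(N^{-6})$, so the total loss is at most $7/N^2\le\epsilon$. ∎

## 6 Conclusion and Future Directions

For fixed demands and a fixed supply, a limit of $s$ connection intervals per household costs $1/s^2$ in egalitarian connection time, in the worst case and up to logarithmic factors. This is quadratically less than the worst-case loss of $s$-times bin packing. The proof also gives a structural statement about configurations: about $\epsilon^{-1/2}$ templates suffice for additive error $\epsilon$. By Lemma 1 and Theorem 2, this number is nearly optimal as well.

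We leave the following questions open.

1. Is the worst-case loss exactly $\Theta(1/(s\log s)^2)$? A construction with small constants would also be of practical interest.
2. Can the relative guarantee $(1-\epsilon)r_{\max}$ be reached with $\epsilon^{-1/2}\operatorname{polylog}(1/\epsilon)$ intervals, even when $r_{\max}$ is very small?
3. What is the right trade-off when households are entitled to different amounts of time? Our proof uses equal entitlements in Lemmas 1, 3 and 6.

## References

1. Alamdari, S., Biedl, T., Chan, T.M., Grant, E., Jampani, K.R., Keshav, S., Lubiw, A., Pathak, V.: Smart-grid electricity allocation via strip packing with slicing. WADS (2013)
2. Althöfer, I.: On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. 199 (1994)
3. Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. Theory Comput. 8 (2012)
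4. Baghel, D.K.: On the upper bound of the generalization of FFD to solve $q$BP for some special cases. arXiv:2607.10731 (2026)
5. Baghel, D.K., Levit, V.E., Segal-Halevi, E.: Fair division algorithms for electricity distribution. arXiv:2205.14531 (2022)
6. Baghel, D.K., Ravsky, A., Segal-Halevi, E.: $k$-times bin packing and its application to fair electricity distribution. SAGT (2024); extended version arXiv:2311.16742
7. Baghel, D.K., Ravsky, A., Segal-Halevi, E.: Time and supply fairness in electricity distribution using $k$-times bin packing. arXiv:2605.12812 (2026)
8. Błażewicz, J., Drabowski, M., Węglarz, J.: Scheduling multiprocessor tasks to minimize schedule length. IEEE Trans. Comput. 35 (1986)
9. Eisenbrand, F., Pálvölgyi, D., Rothvoss, T.: Bin packing via discrepancy of permutations. ACM Trans. Algorithms 9 (2013)
10. Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within $1+\epsilon$ in linear time. Combinatorica 1 (1981)
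11. Hoberg, R., Rothvoss, T.: A logarithmic additive integrality gap for bin packing. SODA (2017)
12. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM 22 (1975)
13. Jansen, K., Ohnesorge, F., Pirotton, L., Tutas, M.: The support of bin packing is exponential. arXiv:2512.02758 (2025)
14. Jansen, K., Porkolab, L.: Computing optimal preemptive schedules for parallel tasks: linear programming approaches. Math. Program. 95 (2003)
15. Karmarkar, N., Karp, R.M.: An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS (1982)
16. Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. STOC (1994)
17. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44 (2015); arXiv:1203.5747
18. Madow, W.G.: On the theory of systematic sampling, II. Ann. Math. Statist. 20 (1949)
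19. Matoušek, J.: Geometric Discrepancy: An Illustrated Guide. Springer (1999)
20. McNaughton, R.: Scheduling with deadlines and loss functions. Management Sci. 6 (1959)
21. Oluwasuji, O.I., Malik, O., Zhang, J., Ramchurn, S.D.: Solving the fair electric load shedding problem in developing countries. Auton. Agents Multi-Agent Syst. 34 (2020)
22. Rothvoss, T.: Approximating bin packing within $O(\log OPT\cdot\log\log OPT)$ bins. FOCS (2013)

## Appendix A. Shortening a lottery

We use the following result (Theorem 4 in the arXiv version of [17], with starting point $0$).

**Partial coloring theorem.** *Let $w_j\in\mathbb R^p$ and $c_j\ge0$ be finitely many vectors and thresholds with $\sum_je^{-c_j^2/16}\le p/16$. For every sufficiently small $\gamma>0$ there is $\xi\in[-1,1]^p$ such that $|\xi\cdot w_j|\le c_j\|w_j\|_2$ for all $j$, and $|\xi_i|\ge1-\gamma$ for at least $p/2$ coordinates. A randomized algorithm finds such a $\xi$, with probability at least $0.1$, in time polynomial in $p$, $1/\gamma$ and the number of vectors.*

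By compactness, such a $\xi$ also exists for $\gamma=0$.

*Proof of Lemma 2.* We repeat the following step while the current distribution $P$ has $k>q$ points in its support. We will check that $P(E_j)\le2\alpha_j$ holds throughout.

Take the $\lceil k/2\rceil$ points of smallest probability. Each has probability at most $2/k$. Use the following vectors, indexed by these points $\omega$:

- $(P(\omega)F(\omega))_\omega$ with threshold $0$, for $F\equiv1$ and for each of the $a$ random variables $F$;
- $(P(\omega)\mathbf 1_{E_j}(\omega))_\omega$ with threshold $4\sqrt{\ln(2b)}$, for each event $E_j$.

The sum of the exponentials is at most $a+3/2\le k/32$, so the partial coloring theorem applies. After replacing $\xi$ by $-\xi$ if necessary, at least $k/8$ coordinates equal $-1$. Multiply the probability of each chosen point $\omega$ by $1+\xi_\omega$. The result is a distribution with the same $a$ expectations and with at most $7k/8$ points in its support.

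The vector of $E_j$ has squared norm at most $(2/k)P(E_j)\le4\alpha_j/k$. So this step changes $P(E_j)$ by at most $8\sqrt{\alpha_j\ln(2b)/k}$. The successive values of $k$ exceed $q$, and each is at most $7/8$ of the previous one. Hence, at every stage, the total change so far is at most
$$\frac{8}{1-\sqrt{7/8}}\sqrt{\frac{\alpha_j\ln(2b)}q}\le128\sqrt{\frac{\alpha_j\ln(2b)}q}\le\eta\alpha_j.$$
This maintains $P(E_j)\le2\alpha_j$ and proves the lemma. ∎

*Algorithmic version.* Let $k_0$ be the initial number of points, and use $\gamma=\zeta/k_0$. In each step, *freeze* the points with $\xi_\omega\le-1+\gamma$: they keep their new probabilities and take no part in later steps. The proof is unchanged if $k$ counts the unfrozen points. Each of the at most $k_0$ steps freezes probability at most $\gamma$. So we end with at most $q$ unfrozen points, and with frozen points of total probability at most $\zeta$.

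## Appendix B. Finding a regular class

*Proof of Lemma 4.* Let $m=|U|$, and let $B$ be the majority value of the bits $X_i$, $i\in U$, with ties broken towards $0$. For $I\subseteq U$, write $K=\sum_{i\in I}Z_i$. Then $K\le m/2$. We read $Z_i/\sqrt K$ as $0$ when $K=0$.

Start with $I=U$. As long as $|I|\ge3m/4$ and $\mathbb EK>|I|/N$, look for a household $i\in I$ with
$$\mathbb EZ_i>\frac L{|I|}\,\mathbb EK\qquad\text{or}\qquad\mathbb E\frac{Z_i}{\sqrt K}>\frac{2L}{|I|}\,\mathbb E\sqrt K. \tag{8}$$
If there is one, delete it from $I$. Otherwise stop.

Consider the potential $\mathbb EK\cdot\mathbb E\sqrt K$, which is initially at most $m^{3/2}$. Since $\sqrt K-\sqrt{K-Z_i}\ge Z_i/(2\sqrt K)$, each deletion multiplies it by at most $1-L/m$. Before each deletion it is at least
$$\frac{(\mathbb EK)^2}{\sqrt m}\ge\frac{m^{3/2}}{2N^2}.$$
So there are at most $1+(m/L)\ln(2N^2)<m/4$ deletions, and the process ends with $|I|>3m/4$.

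If it ends with $\mathbb EK\le|I|/N$, then at least half of the members of $I$ are quiet, by Markov's inequality. They form the required set.

Otherwise $\delta=\mathbb EK/|I|>1/N$, and no $i\in I$ satisfies (8). We have $u=K/|I|\le2/3$ and $\mathbb EZ_i\le L\delta$. Finally, Jensen's inequality gives $\mathbb E\sqrt K\le\sqrt{\delta|I|}$, so
$$\mathbb E[Z_i;\,u<\delta/L^4]\le\frac{\sqrt{\delta|I|}}{L^2}\,\mathbb E\frac{Z_i}{\sqrt K}\le\frac{\sqrt{\delta|I|}}{L^2}\cdot\frac{2L}{|I|}\sqrt{\delta|I|}=\frac{2\delta}L.$$
Thus $I$ is regular. ∎
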